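# Principal minors, the matrix logarithm, and fast recovery of AMP chain graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding the chain components of a Gaussian AMP chain graph on $n$ variables. The identifiability condition of Wang and Bhattacharyya consists of exponentially many inequalities between principal minors, and their algorithm calls a general submodular minimizer. We ask whether determinants have enough structure to avoid both.

We show that, as $D$ ranges over positive diagonal matrices, the diagonal of $\log(D\Sigma D)-2\log D$ sweeps out exactly the relative interior of the base polytope of $S\mapsto\log\det\Sigma_S$. This gives a max–min formula for the smallest principal minor and a smooth convex method for approximating it. For a fixed relative margin in the identifiability condition, the method finds each component in $\tilde O(n^\omega)$ arithmetic operations, compared with $\tilde O(n^{\omega+2})$ for cutting planes. A discrete counterpart finds all the components and their order in $O(n^3\log n)$ operations.

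## 1 Introduction

A graphical model is useful only if its graph can be found. For linear Gaussian Bayesian networks with equal noise variances, this is cheap. The graph is identifiable [PB14], and repeatedly selecting the variable of least conditional variance gives a topological order [CDW19]. This amounts to one pivoted Cholesky factorization, or $O(n^3)$ operations.

Chain graphs allow the noise to be correlated within groups of variables. In a linear Andersson–Madigan–Perlman (AMP) model [AMP01], the set $V=[n]$ is partitioned into chain components $\tau$, which are arranged in a DAG and satisfy
$$X_\tau=M_\tau X_{\mathrm{Pa}(\tau)}+Z_\tau,\qquad Z_\tau\sim N(0,\Omega_\tau)\ \text{independent}.$$
The directed edges are the nonzero entries of the matrices $M_\tau$. Wang and Bhattacharyya [WB21] proved that the covariance matrix $\Sigma$ determines the components and a topological order under the following conditions, the first of which we state in an equivalent form:

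- **(C1)** Every nonempty proper principal minor of $\Omega_\tau$ exceeds $\det\Omega_\tau$.
- **(C2)** $\det\Omega_\tau>1$.
- **(C3)** $\det\Omega_\tau$ is non-decreasing along some topological order.

Their algorithm repeatedly finds the smallest nonempty principal minor of a conditional covariance matrix, using only the submodularity of the log-determinant. The standard implementation makes $n$ submodular minimizations per component. With cutting planes [LSW15, JLSW20], each takes $\tilde O(n)$ Cholesky factorizations. The cost is $\tilde O(n^{\omega+2})$ per component and up to $\tilde O(n^{\omega+3})$ overall.

We ask whether unknown components need to be this much more expensive than a DAG. *Do principal minors have a duality theory of their own, and can it replace general submodular minimization?*

Let $\Lambda\ge1$ satisfy $e^{-\Lambda}I\preceq\Sigma\preceq e^{\Lambda}I$. Call $\eta>0$ a *margin* if $\det\Omega_\tau\ge e^{\eta|\tau|}$ for all $\tau$, and put $K=\Lambda/\eta$. By (C2), every model has a margin. We need none in (C1) or (C3), and no lower bound on edge weights. Our results are as follows.

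1. **A max–min theorem (Section 3).** For every positive definite $\Sigma$,
$$\min_{S\subseteq V}\log\det\Sigma_S=\sup_{D}\sum_{v}\min\bigl\{0,\ [\log(D\Sigma D)]_{vv}-2\log D_{vv}\bigr\},$$
where $D$ is positive diagonal. The underlying convexity theorem turns (C1) and (C2) into matrix equations.

2. **One component in matrix multiplication time (Section 4).** For every $\Sigma$, the minimum above can be approximated within $\varepsilon n$ using $\tilde O(\Lambda^{3/2}/\varepsilon)$ matrix logarithms. Under (C1)–(C3), each component can be found exactly in $\tilde O(\sqrt\Lambda K^2n^\omega)$ operations.

3. **All components in near-cubic time (Section 5).** Under (C1)–(C3), the components and a topological order can be found in $O(K^6n^3\log n)$ operations in total.

The algorithms are deterministic and receive $\Sigma$, $\Lambda$ and $\eta$ (or $\varepsilon$). We count unit-cost real operations, including scalar roots, exponentials and logarithms. The exponent $\omega\in(2,3]$ is any for which matrix multiplication costs $O(n^\omega)$, and $\tilde O$ hides factors polylogarithmic in the parameters. By (C1), $\eta|\tau|\le\Lambda$, so components have at most $K$ vertices. The gain is therefore largest when there are many components of moderate size.

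### 1.1 Technical Overview

**Changing units.** Take two variables with unit variances and correlation $\rho\ne0$, and put $c=\log(1-\rho^2)$. The two orderings give the vectors of log conditional variances $(0,c)$ and $(c,0)$. The diagonal of $\log\Sigma$ is their midpoint. Now multiply the first variable by $d$, take the matrix logarithm, and subtract $2\log d$ from the first diagonal entry. As $d$ runs from $0$ to $\infty$, the diagonal traverses the open segment from $(c,0)$ to $(0,c)$. We show that, in any dimension, rescaling reaches every interior mixture of the $n!$ orderings. The map is also the gradient of a smooth convex function, so accelerated gradient descent can search for a good rescaling.

**Sharing work.** The margin implies that forcing a set $U$ into a minimizer brings in only $O(K|U|)$ vertices. We can therefore treat all $n$ choices of a forced vertex together, by recursive halving. To share work between components as well, we replace the rescaling by integer labels that only increase during the run.

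### 1.2 Related Work

Other identifiability conditions for AMP models use equal error variances [Pe18] or a sparse plus low-rank precision matrix [ZZW23]. We work with the conditions of [WB21].

For general submodular minimization, see [LSW15, JLSW20] and the recent strongly polynomial algorithm of [EN26]. For additive error $\varepsilon n$, the subgradient method [Ba13] uses $O(\Lambda^2/\varepsilon^2)$ Cholesky factorizations, and the method of [ALS20] uses $\tilde O(n\Lambda^2/\varepsilon^2)$ determinant evaluations. The sparse minimization algorithm of [GJS23] would use $\tilde O(n^2\operatorname{poly}(K))$ determinant evaluations per component, plus polynomial overhead. Our bounds include the cost of all determinants.

The closest precursor of Section 3 is in information theory. Liu, Chi, Yuen, Guan and Li [LCYGL19] express the rates of an iterative receiver by an integral, which evaluates to our map $\mu$. They reach the extreme points of the capacity region, and the whole region for two or three users. Theorem 3.1 determines the image in every dimension. Rate splitting [RU96] is a different way to represent such rates with few parameters. Related scaling theorems describe linear matroid polytopes [Bar98] and correlation matrices [AH21]. The convexity of our potential reflects the nonpositive curvature of the positive definite cone [Bh07].

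Section 4 follows Nesterov's smoothing approach [Ne05], and its vector $z$ approximates Fujishige's minimum-norm base [Fu80]. Section 5 borrows labels and label gaps from push–relabel algorithms [FI03], and its locality and growth arguments from local flow algorithms [HRW17] and dynamic edge orientation [SW20].

## 2 Notations and Preliminaries

**Probability.** For disjoint $S,P\subseteq V$, let $\Sigma_{S|P}=\operatorname{Cov}(X_S\mid X_P)$, a Schur complement. Put $f(S)=\log\det\Sigma_S$, with $f(\emptyset)=0$, and
$$f(S\mid P)=f(S\cup P)-f(P)=\log\det\Sigma_{S|P}.$$
The function $f$ is submodular: $f(S\mid P)$ is non-increasing in $P$. Every $\Sigma_{S|P}$ has its spectrum in $[e^{-\Lambda},e^\Lambda]$, so $|f(S\mid P)|\le\Lambda|S|$.

Write $x(S)=\sum_{v\in S}x_v$. The *base polytope* and the *Lovász extension* are
$$B=\{x:\ x(V)=f(V),\ x(S)\le f(S)\text{ for all }S\},\qquad \hat f(y)=\max_{x\in B}\langle x,y\rangle.$$
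The *greedy vector* of an ordering has entries $f(v\mid\text{predecessors of }v)$.

**Fact 2.1** (Edmonds; see [Ba13]). *Greedy vectors lie in $B$. The maximum defining $\hat f(y)$ is attained by the greedy vector of any ordering along which $y$ is non-increasing. Moreover, $\min f=\max_{x\in B}\sum_v\min(0,x_v)$.*

With $S_t=\{v:y_v>t\}$, summation by parts gives
$$\hat f(y)-\langle x,y\rangle=\int_{\mathbb R}\bigl(f(S_t)-x(S_t)\bigr)dt\quad(x\in B),\qquad \hat f(y)=\int_0^\infty f(S_t)\,dt\quad(y\ge0).\tag{1}$$

**Chain Graphs.** Let $P\ne V$ be a union of components that contains its own parents. Put $h(S)=f(S\mid P)$ for $S\subseteq V\setminus P$. A component outside $P$ is a *source* if its parents lie in $P$. The next lemma is the argument of [WB21], with the margin tracked.

**Lemma 2.2.** *Assume (C1)–(C3), with margin $\eta$.*

- *(a) $h(S)\ge\eta|S|$ for all $S$.*
- *(b) If $S$ meets a source $\tau$, then $h(S)\ge h(\tau)+\eta|S\setminus\tau|$. If $\emptyset\ne S\subsetneq\tau$, then $h(S)>h(\tau)$.*
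- *(c) Every minimizer of $h$ among nonempty sets is a source.*

*Proof.* Expand $h(S)$ along a topological order, and enlarge each conditioning set to contain all earlier components. Submodularity and (C1) give
$$h(S)\ge\sum_{\tau}\log\det(\Omega_\tau)_{S\cap\tau}\ge\sum_{\tau:\,\tau\cap S\ne\emptyset}\log\det\Omega_\tau.$$
A source has $\Sigma_{\tau|P}=\Omega_\tau$, so (a) and (b) follow.

The first remaining component in the order of (C3) is a source, and its $\det\Omega_\tau$ is the least. By (C2) and (C1), a nonempty minimizer must therefore be a single whole component $\tau$ with $\det\Sigma_{\tau|P}=\det\Omega_\tau$. A parent outside $P$ would make $\Sigma_{\tau|P}-\Omega_\tau$ positive semidefinite and nonzero, contradicting this equality. ∎

It thus suffices, in each round, to list some nonempty sets that include every source. The listed set with least $h$ is then a source, and we add it to $P$.

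**Matrix Algebra.** A symmetric matrix is *irreducible* if the graph of its nonzero entries is connected. We use the following standard results [Bh97].

**Fact 2.3.** *Let $A$ be positive definite.*

- *(a) The logarithm is operator monotone.*
- *(b) $\log A_{S|V\setminus S}\preceq(\log A)_S\preceq\log A_S$.*
- *(c) (Golden–Thompson) $\operatorname{tr}e^{Y+E}\le\operatorname{tr}(e^Ye^E)$ for symmetric $Y,E$.*
- *(d) (Daleckii–Krein) If $A=\operatorname{diag}(e^{\lambda_i})$, the derivative of $\log$ at $A$ in direction $C$ has entries $C_{ij}(\lambda_i-\lambda_j)/(e^{\lambda_i}-e^{\lambda_j})$, extended by continuity.*

The right inequality in (b) comes from operator concavity. Applying it to $A^{-1}$ gives the left one.

**Lemma 2.4.** *If $e^{-R}I\preceq A\preceq e^RI$, $R\ge2$ and $0<\xi\le1$, then $\log A$ can be computed to spectral error $\xi$ in $O(n^\omega\log^2(R/\xi))$ operations.*

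*Proof.* We use the classical method of repeated square roots. All iterates are rational functions of $A$, so it suffices to follow one eigenvalue $a$.

If $|\log(b/\sqrt a)|\le s$, then $b'=(b+a/b)/(2\sqrt{\cosh s})$ satisfies $|\log(b'/\sqrt a)|\le\frac12\log\cosh s\le s/2$. So $O(\log(R/\delta))$ inversions give a square root with logarithmic error $\delta$. Taking $j$ successive roots gives $b$ with $|\log b-2^{-j}\log a|\le2\delta$. For suitable $2^j=\Theta(R^2/\xi)$ and $\delta=\Theta(\xi2^{-j})$, the number $2^j(b-1)$ is within $\xi$ of $\log a$. ∎

**Optimization.** Summing the geometric series in [SLB11, Proposition 4] gives the following bound.

**Fact 2.5.** *Let $\sigma I\preceq\nabla^2G\preceq\beta I$. Accelerated gradient descent started at $0$, with gradient errors of norm at most $\xi$, has iterates satisfying*
$$\|\nabla G(y_k)\|\le\sqrt{2\beta/\sigma}\,\bigl(1-\sqrt{\sigma/\beta}\bigr)^{k/2}\|\nabla G(0)\|+4\beta\xi/\sigma.$$

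## 3 A max–min theorem for principal minors

In this section $\Sigma$ is any positive definite matrix. For $y\in\mathbb R^n$ and $Y=\operatorname{diag}(y)$, define
$$H(y)=\log\bigl(e^{Y/2}\Sigma e^{Y/2}\bigr),\qquad \mu_v(y)=H(y)_{vv}-y_v,\qquad \Phi(y)=\tfrac12\|H(y)\|_F^2-\tfrac12\|y\|^2.$$
Let $\mathcal L$ be the space of vectors $w$ such that $w_u=w_v$ whenever $\Sigma_{uv}\ne0$.

**Theorem 3.1.** *We have $\nabla\Phi=\mu$, $\ 0\preceq\nabla^2\Phi\preceq\Lambda I$, and*
$$\hat f\le\Phi\le\hat f+n\Lambda^2/2.$$
*The map $\mu$ is constant along $\mathcal L$, and it is a diffeomorphism from $\mathcal L^\perp$ onto the relative interior of $B$.*

*Proof.* We first relate $H=H(y)$ to the principal minors.

**Lemma 3.2.** *We have $\|H-Y\|\le\Lambda$ in spectral norm, and $\mu(y)\in B$. If $y_1\ge\dots\ge y_n$ and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $H$, then*
$$\sum_ip_i(\lambda_i-y_i)\ge\hat f(p)\qquad\text{whenever }p_1\ge\dots\ge p_n.\tag{2}$$

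*Proof.* Taking logarithms in $e^{-\Lambda}e^Y\preceq e^H\preceq e^\Lambda e^Y$ gives the first claim. By Fact 2.3(b),
$$\operatorname{tr}H_S\le\log\det(e^H)_S=f(S)+y(S),$$
with equality for $S=V$. Hence $\mu(y)\in B$.

By Cauchy interlacing, $\lambda_1+\dots+\lambda_j\ge\log\det(e^H)_{[j]}$. So the $j$th partial sum of $\lambda-y$ is at least $f([j])$, with equality for $j=n$. Summation by parts gives (2). ∎

Fix a direction $w$ and let $W=\operatorname{diag}(w)$. The derivative of $e^H$ in this direction is $(We^H+e^HW)/2$. Write $\tilde W$ for $W$ in an orthonormal eigenbasis of $H$. By Fact 2.3(d), the derivative of $H$ in that basis has entries
$$\psi(\lambda_i-\lambda_j)\tilde W_{ij},\qquad \psi(t)=\tfrac t2\coth\tfrac t2,\quad\psi(0)=1.$$
The derivative of $\Phi$ is therefore $\operatorname{tr}(HW)-\langle y,w\rangle=\langle\mu(y),w\rangle$. Differentiating once more,
$$w^\top\nabla^2\Phi\,w=\sum_{i,j}\bigl(\psi(\lambda_i-\lambda_j)-1\bigr)\tilde W_{ij}^2.\tag{3}$$
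For $t\ne0$ we have $0<\psi(t)-1\le|t|/2$. So (3) is nonnegative, and by Cauchy–Schwarz it is at most $\frac12\|HW-WH\|_F\|w\|$. Since $Y$ commutes with $W$, we may replace $H$ by $H-Y$ in the commutator. This gives the bound $\Lambda\|w\|^2$.

Next, sort $y$ and apply (2) with $p=y$:
$$\Phi(y)=\langle y,\lambda-y\rangle+\tfrac12\|\lambda-y\|^2\ge\hat f(y).$$
All gradients of $\Phi$ lie in $B$, so $\Phi(y)\le\hat f(y)+\Phi(0)\le\hat f(y)+n\Lambda^2/2$.

The form (3) vanishes exactly when $W$ commutes with $H$, or equivalently with $e^H$. This holds exactly when $w\in\mathcal L$. Thus $\mu$ is constant along $\mathcal L$, and $\Phi$ has positive definite Hessian on $\mathcal L^\perp$.

Each connected component $C$ of the graph of $\Sigma$ satisfies $f(C)+f(V\setminus C)=f(V)$, which forces $x(C)=f(C)$ on $B$. So $B$ lies in a translate of $\mathcal L^\perp$. The restriction of $\mu$ to $\mathcal L^\perp$ is an injective local diffeomorphism into that translate. Its image is open there and lies in $B$. Hence the translate is the affine hull of $B$, and the image lies in the relative interior.

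Conversely, let $x$ be in the relative interior. For some $c>0$ and all $y\in\mathcal L^\perp$,
$$\Phi(y)-\langle x,y\rangle\ge\hat f(y)-\langle x,y\rangle\ge c\|y\|.$$
The left side therefore attains its minimum on $\mathcal L^\perp$. At the minimizer, $\mu(y)-x$ lies in both $\mathcal L$ and $\mathcal L^\perp$, so $\mu(y)=x$. ∎

Combining the theorem with Fact 2.1 gives the formula from the introduction, with $D=e^{Y/2}$.

**Corollary 3.3.** $\displaystyle\min_S\log\det\Sigma_S=\sup_y\sum_v\min(0,\mu_v(y))$.

We can also describe the permitted noise covariances without quantifying over subsets. Let $e_v$ denote a coordinate vector.

**Corollary 3.4.** *Regard $\Sigma$, of size at least two, as the noise covariance of one component.*

- *(a) Conditions (C1) and (C2) hold if and only if $\Sigma$ is irreducible, $\det\Sigma>1$, and the equation $\mu(y)=(\log\det\Sigma)e_v$ is solvable for each $v$.*
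- *(b) Let $\Delta$ denote the diagonal part of $H$. The map*
$$H\mapsto e^{-\Delta/2}e^He^{-\Delta/2}$$
*is a bijection from the irreducible symmetric matrices of trace zero onto the covariance matrices of determinant one that satisfy (C1).*

*Proof.* If (C1) holds and $f(V)\ge0$, then $\Sigma$ is irreducible. Otherwise some nonempty proper $C$ would give $f(V)=f(C)+f(V\setminus C)>2f(V)$.

For irreducible $\Sigma$, Theorem 3.1 says that the image of $\mu$ consists of the vectors with $x(V)=f(V)$ and $x(S)<f(S)$ for all nonempty proper $S$. Substituting $x=f(V)e_v$ for each $v$ proves (a).

Substituting $x=0$ shows that $\Sigma$ has determinant one and satisfies (C1) exactly when it is irreducible and $\mu(y)=0$ is solvable. The solution with $y(V)=0$ is unique. The equation says that $H(y)$ has diagonal $y$, and $H$ is irreducible exactly when $e^H$ is. This proves (b). ∎

Determinant one is the normalization used in the simulations of [WB21]. Part (b) generates every such noise covariance satisfying (C1) from one matrix exponential.

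## 4 One component in matrix multiplication time

We first show that one smooth convex problem locates the minimizers of $f(S)-a|S|$ for all $a$ at once.

> **Algorithm 1.** Input: $\Sigma$, $\Lambda$ and $0<\varepsilon\le\Lambda$.
> 1. Set $\sigma=\varepsilon^2/(16\Lambda^2\log 2n)$ and $G(y)=\Phi(y)+\frac\sigma2\|y\|^2$.
> 2. Use accelerated gradient descent to find $y$ with $\|\nabla G(y)\|\le\varepsilon/4$.
> 3. Return $z=-\sigma y$.

**Theorem 4.1.** *For any positive definite $\Sigma$, Algorithm 1 uses $\tilde O(\Lambda^{3/2}/\varepsilon)$ matrix logarithms and $\tilde O(\Lambda^{3/2}n^\omega/\varepsilon)$ operations. Its output has two properties.*

- *(a) For every $a\in\mathbb R$ and every minimizer $T$ of $f(S)-a|S|$,*
$$z_v\le a+\varepsilon\quad(v\in T),\qquad z_v\ge a-\varepsilon\quad(v\notin T).$$
- *(b) Some set $S=\{v:z_v<b\}$ satisfies $f(S)\le\min f+\varepsilon n$.*

*Proof.* The smoothing error in Theorem 3.1 grows with $n$. To control single coordinates, we need a weighted version of it.

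**Lemma 4.2.** *Let $0<\theta\le1/\Lambda$ and $p_v=e^{\theta y_v}$. Then $\langle p,\mu(y)\rangle\ge\hat f(p)-\theta\Lambda^2p(V)$.*

*Proof.* Sort $y$. By $e^s\ge1+s$ and (2),
$$\operatorname{tr}e^{\theta H}=\sum_ip_ie^{\theta(\lambda_i-y_i)}\ge p(V)+\theta\hat f(p).$$
For $|s|\le1$ we have $e^s\le1+s+s^2$. So Golden–Thompson and $\|H-Y\|\le\Lambda$ give
$$\operatorname{tr}e^{\theta H}\le\operatorname{tr}\bigl(e^{\theta Y}e^{\theta(H-Y)}\bigr)\le p(V)+\theta\langle p,\mu(y)\rangle+\theta^2\Lambda^2p(V).$$
Comparing the two bounds proves the lemma. ∎

Since $\nabla G(y)=\mu(y)-z$, we have $|\mu_v(y)-z_v|\le\varepsilon/4$ for every $v$.

*Part (a).* Suppose $U=V\setminus T$ is nonempty. Let $f'$ and $\mu'$ be the functions associated with $\Sigma_{U|T}$. Minimality of $T$ gives $f'(S)\ge a|S|$. By (1), $\hat f'(p)\ge a\,p(U)$ for all $p\ge0$. Schur complementation commutes with diagonal scaling, so Fact 2.3(b) gives $\mu_v(y)\ge\mu'_v(y_U)$ for $v\in U$.

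Take $\theta=\varepsilon/(4\Lambda^2)$, and let $q$ be the probability vector on $U$ proportional to $e^{\theta y_v}$. Applying Lemma 4.2 to $\Sigma_{U|T}$ yields
$$\sum_{v\in U}q_vz_v\ge a-\theta\Lambda^2-\varepsilon/4=a-\varepsilon/2.$$
The entropy of $q$ is at most $\log n$, so $\max_Uy_v\le\sum_Uq_vy_v+(\log n)/\theta$. Multiplying by $-\sigma$,
$$\min_Uz_v\ge a-\varepsilon/2-\sigma(\log n)/\theta\ge a-\varepsilon.$$

For the other inequality, pass to $\Sigma^{-1}$. Its map $\mu$ takes the value $-\mu(y)$ at $-y$. Also $\log\det(\Sigma^{-1})_S=f(V\setminus S)-f(V)$, so $V\setminus T$ is a minimizer for $\Sigma^{-1}$ with parameter $-a$. The inequality just proved gives $-z_v\ge-a-\varepsilon$ on $T$.

*Part (b).* Write $\mu=\mu(y)$. By (1), the bound $\hat f\le\Phi$, and convexity,
$$\int_{\mathbb R}\bigl(f(S_t)-\mu(S_t)\bigr)dt\le\Phi(y)-\langle\mu,y\rangle\le\Phi(0)\le n\Lambda^2/2.$$
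The integrand is nonnegative. So for some $t\in[0,\varepsilon/(2\sigma)]$, it is at most $n\Lambda^2\sigma/\varepsilon\le\varepsilon n/4$.

On $S_t=\{v:z_v<-\sigma t\}$ we have $\mu_v\le\varepsilon/4$, and off $S_t$ we have $\mu_v\ge-3\varepsilon/4$. Hence $\mu(S_t)\le\sum_v\min(0,\mu_v)+3\varepsilon n/4$, and Corollary 3.3 gives (b).

*Cost.* Apply Fact 2.5 with $\beta=2\Lambda$, $\xi=\varepsilon\sigma/(32\beta)$ and $\|\nabla G(0)\|\le\Lambda\sqrt n$. It requires $\tilde O(\sqrt{\beta/\sigma})$ steps. By the same fact and strong convexity, all iterates and their extrapolations have norm polynomial in $n$, $\Lambda$ and $1/\varepsilon$. Lemma 2.4, with spectral error $\xi/\sqrt n$, therefore computes each gradient in $\tilde O(n^\omega)$ operations. ∎

One Cholesky factorization in the order of $z$ evaluates all the sets in (b).

We now return to chain graphs, with $P$ and $h$ as in Section 2. For $\emptyset\ne U\subsetneq W\subseteq V\setminus P$, run Algorithm 1 on $\Sigma_{W\setminus U\,|\,P\cup U}$ with $\varepsilon=\eta/4$, and define
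$$\operatorname{Shrink}(U,W)=U\cup\{v:z_v\le\eta/4\}.$$

> **Algorithm 2.** Finding the next component.
> 1. Start with the pair $(U,W)=(V\setminus P,V\setminus P)$.
> 2. Whenever a pair has $|U|>1$, split $U$ as evenly as possible into $U_1,U_2$. Replace the pair by $(U_i,\operatorname{Shrink}(U_i,W))$ for $i=1,2$.
> 3. Among the final sets $W$, return one with least $h(W)$.

**Theorem 4.3.** *Under (C1)–(C3), Algorithm 2 returns a source in $\tilde O(\sqrt\Lambda K^2n^\omega)$ operations.*

*Proof.* We establish three properties of $W'=\operatorname{Shrink}(U,W)$.

First, $W'$ contains every source $\tau\subseteq W$ that meets $U$. Let $S$ minimize $h$ subject to $U\subseteq S\subseteq W$. By submodularity and Lemma 2.2(b),
$$h(S\cup\tau)\le h(S)+h(\tau)-h(S\cap\tau)\le h(S).$$
So $S\cup\tau$ is also a minimizer. Theorem 4.1(a) with $a=0$ puts it inside $W'$.

Second, $|W'|\le4K|U|$. Let $S$ now minimize $h(S)-\frac34\eta|S|$ under the same constraint. Theorem 4.1(a) gives $z_v\ge\eta/2$ off $S$, so $W'\subseteq S$. By Lemma 2.2(a),
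$$\tfrac14\eta|S|\le h(S)-\tfrac34\eta|S|\le h(U)\le\Lambda|U|.$$

Third, if $U=\{v\}$ lies in a source $\tau\subseteq W$, then $W'=\tau$. Indeed, Lemma 2.2(b) allows the choice $S=\tau$ in the preceding paragraph.

By the first and third properties, every source is among the final sets. Lemma 2.2(c) then gives correctness.

At depth $j$, at most $2^j$ pairs are split. By the second property, each has $|W|\le\min(n,8Kn/2^j)$. Once $\Sigma_{V\setminus P|P}$ has been computed, a split costs $\tilde O(\sqrt\Lambda K|W|^\omega)$. Finally,
$$\sum_j2^j\min(n,8Kn/2^j)^\omega=O(Kn^\omega).\qquad∎$$

## 5 All components in near-cubic time

Algorithm 2 starts afresh for each component. To reuse work, we replace $y$ by integer labels and $\mu(y)$ by an average of greedy vectors.

Put $r=\lceil16K\rceil$, and give each $v\in V\setminus P$ an integer label $\ell_v\ge0$. For $j=0,\dots,r-1$, the $j$th ordering sorts the vertices by decreasing $\lfloor(\ell_v+j)/r\rfloor$, breaking ties by index. Let $x$ be the average of the $r$ greedy vectors of $h$. It lies in the base polytope of $h$. The definition and submodularity give three further properties.

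- **(L1)** Incrementing $\ell_v$ moves $v$ forward in at most one ordering. This raises $x_v$ by at most $2\Lambda/r\le\eta/8$ and raises no other coordinate.
- **(L2)** Moving vertices into $P$, while keeping the other labels, raises no remaining coordinate.
- **(L3)** If $\ell_u\ge\ell_w+r$, then $u$ precedes $w$ in every ordering.

Let $\ell^*=\lceil r(3K\log n+1)\rceil$.

> **Algorithm 3.** Start with $P=\emptyset$ and all labels zero. While $P\ne V$:
> 1. *Repair.* While some $x_u<\eta/4$, increment $\ell_u$.
> 2. *Probe.* For each $v\notin P$, do the following on a temporary copy of the labels.
>    - Set $\ell_v=\infty$.
>    - While some $u$ has $x_u<0$ and $\ell_u<\ell^*+r(r+1)$, increment $\ell_u$.
>    - Choose an interval $[\ell^*+ir,\ \ell^*+(i+1)r)$, with $0\le i\le r$, that contains no label. Let $S_v$ be the set of vertices with labels above it.
> 3. Output a set $S_v$ with least $h(S_v)$, and add it to $P$.

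**Theorem 5.1.** *Under (C1)–(C3), Algorithm 3 outputs the chain components in a topological order, using $O(K^6n^3\log n)$ operations.*

*Proof.* Assume inductively that $P$ is a union of components containing its own parents. The first lemma bounds all the repair steps together, and the second shows that the probes list every source.

**Lemma 5.2.** *Outside the probes, all labels stay below $\ell^*$.*

*Proof.* Just after $\ell_u$ is incremented, $x_u<3\eta/8$. By (L1) and (L2), this bound persists for every vertex with a positive label.

Let $T_t=\{u:\ell_u\ge tr\}$. Fix an integer $t\ge1$ and put $C=T_{t-1}\setminus T_t$. By (L3), all predecessors of vertices in $T_t$ lie in $T_{t-1}$. Submodularity and Lemma 2.2(a) therefore give
$$\tfrac12\eta|T_t|\ge x(T_t)\ge h(T_t\mid C)=h(T_{t-1})-h(C)\ge\eta|T_t|-\Lambda|C|.$$
Thus $|T_{t-1}|\ge(1+\frac1{2K})|T_t|$. Since $K\ge1$, the set $T_t$ is empty for $t>3K\log n$. ∎

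**Lemma 5.3.** *A probe increments the labels of at most $r$ vertices, so the required empty interval exists. If $v$ lies in a source $\tau$, then $S_v=\tau$.*

*Proof.* A vertex whose label is incremented starts the probe with $x_u\ge\eta/4$. By (L1), it has $x_u<\eta/8$ from its first increment onward. Only $x_v$ can exceed its starting value, and it does so by at most $2\Lambda$. The sum of the coordinates is constant, so at most $16K\le r$ labels are incremented. By Lemma 5.2, one of the $r+1$ intervals is empty.

Write $S=S_v$. By (L3), $S$ is a prefix of every ordering, so $x(S)=h(S)$. Every vertex of $S\setminus\{v\}$ was incremented and has $x_u<\eta/8$. Every vertex outside $S$ is below the label limit and so has $x_u\ge0$.

Let $v$ lie in a source $\tau$. If $\tau\not\subseteq S$, then Lemma 2.2(b) gives the contradiction
$$0\le x(\tau\setminus S)\le h(\tau\setminus S\mid S)\le h(\tau)-h(\tau\cap S)<0.$$
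Here the second inequality holds because, off the prefix $S$, each greedy vector of $h$ is a greedy vector of $h(\cdot\mid S)$. The third is submodularity.

So $\tau\subseteq S$. Using Lemma 2.2(b) again,
$$\tfrac18\eta|S\setminus\tau|\ge x(S\setminus\tau)=h(S)-x(\tau)\ge h(S)-h(\tau)\ge\eta|S\setminus\tau|.$$
Hence $S=\tau$. ∎

By Lemma 2.2(c), step 3 outputs a source, which completes the induction.

**Computational Efficiency.** For each ordering, we store the lower triangular Cholesky factor of $\Sigma_{V\setminus P|P}$. Initialization costs $O(rn^3)$. Swapping two adjacent vertices takes one Givens rotation and $O(n)$ operations, so moving a vertex takes $O(n^2)$.

By Lemma 5.2, the repair steps make at most $n\ell^*$ increments in the whole run. To condition on a vertex, we move it to the front of each ordering and delete the first row and column of the factor. Maintaining the factors thus costs $O(K^2n^3\log n)$ in total.

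Probes leave the stored factors unchanged. Let $A$ consist of $v$ and the vertices incremented so far, so that $|A|\le r+1$. Consider a prefix of a modified ordering, and let $u$ be its last vertex outside $A$. Every vertex that preceded $u$ in the stored ordering still does, and vertices outside $A$ keep their relative order. So the prefix has the form $Q\cup A'$, where $Q$ is the stored prefix ending at $u$ (empty if there is no $u$) and $A'\subseteq A\setminus Q$. Then
$$h(Q\cup A')=h(Q)+\log\det\Sigma_{A'|P\cup Q}.$$
The last matrix is the Gram matrix of the rows $A'$ of the stored factor, with the first $|Q|$ columns removed. Cumulative sums give these Gram matrices for all $Q$ in $O(nK^2)$ operations, and their determinants cost $O(nK^3)$. Taking successive differences gives the modified greedy vector.

A probe recomputes $r$ greedy vectors initially and one per increment. It makes at most $r(\ell^*+r(r+1))=O(K^3\log n)$ increments, so it costs $O(K^6n\log n)$. It also supplies the value $h(S_v)=x(S_v)$. There are at most $n^2$ probes, which proves the bound. ∎

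Once the order is known, one block Cholesky factorization gives every $M_\tau$ and $\Omega_\tau$, and hence the edges.

## 6 Conclusion

The base polytope of the log-determinant is parametrized by changes of units followed by a matrix logarithm. This gives a max–min theorem for principal minors and a smooth method for finding chain components. For fixed $K$, the whole chain graph can be recovered within a logarithmic factor of the cubic cost of the usual algorithm for equal-variance DAGs.

These results concern the population covariance in exact arithmetic; we have not run experiments or analyzed rounding errors. We also leave open whether the smallest principal minor of an arbitrary positive definite matrix, with no margin, can be found exactly in $\tilde O(n^\omega)$ operations.
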